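# The Dimension-Free Minimax Regret of Sequential Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the sequential assignment model of Shi and Mei, $n$ agents and $n$ tasks with i.i.d. covariates are matched in each of $T$ rounds, and every matched pair returns a logistic binary outcome. For features and parameter in the unit ball of $\mathbb R^d$, they bound the regret, averaged over the pairs of each round, by $\widetilde O(d\sqrt T)$ after a warm-up. We determine the best guarantee that does not depend on $d$. For all $n\ge2$ and $T\ge1$, the minimax expected regret in the worst dimension is within absolute constant factors of $T^{3/4}+\min\{T,\log^*n\}$, where $\log^*$ is the iterated logarithm. Thus the dimension can be removed from the bound, but no sublinear bound is free of both $d$ and $n$. The lower bound uses covariates built from Hadamard matrices. The upper bound needs no eigenvalue condition and extends to utilities in the unit ball of any reproducing kernel Hilbert space with a known kernel bounded by one.**

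## I. Introduction

In sequential assignment, a planner repeatedly pairs a new cohort of agents with a new set of tasks, and learns what makes a good pair from the outcomes. Shi and Mei (2022) introduced a logistic model of this problem for university mentoring programs. They ran the Hungarian algorithm on upper confidence bounds and proved a regret bound of order $d\sqrt T$, up to logarithms and a warm-up that depends on an eigenvalue of the covariate distribution.

That bound is uninformative once $d\ge\sqrt T$. This regime is natural for the application, where rounds are years and profiles are long. One might hope that a large cohort makes up for a short horizon, since every round yields $n$ outcomes.

In this paper, we keep the i.i.d. covariates and unit norm bounds of their model, with cohorts of equal size $n\ge2$ and feedback from every matched pair. We show that the best expected regret that can be guaranteed in every dimension is
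$$\Theta\big(T^{3/4}+\min\{T,\log^*n\}\big).$$
No logarithmic factors are hidden. In the worst dimension, larger cohorts therefore bring no gain, and they eventually do harm: the average regret can be made to vanish if and only if $T/\log^*n\to\infty$.

Three lines of earlier work are relevant. First, contextual combinatorial bandits have been studied with linear rewards (Takemura et al., 2021; Guo et al., 2026) and logistic rewards (Liu et al., 2024), with bounds that grow with the dimension. Croissant (2026) treats infinite-dimensional transport bandits under regularity conditions on the cost.

Second, the dimension-free exponent $3/4$ is due to Abe and Long (1999) and Abe et al. (2003), for one action per round; see also Foster and Rakhlin (2020). The best dimension-free bound we know for assignment follows from Qin and Zhang (2026). Their reduction, applied with $n^2$ base arms and online gradient descent, gives $\widetilde O(\sqrt n\,T^{3/4})$ in our normalization, even for adversarial covariates. For i.i.d. covariates, we replace the factor $\sqrt n$ by an additive $\log^*n$ and show that this is optimal.

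Finally, Agarwal et al. (2017) found that identifying the best arms with optimal sample size takes an iterated-logarithmic number of adaptive rounds. Our lower bounds use their mechanism and the idea of Abe et al. of hiding many small bandit problems in one parameter. Neither result applies directly, because here the $n^2$ features of a round are products of only $2n$ independent vectors, and the agents compete for tasks.

Section II states the problem, Section III describes the algorithm, and Section IV gives the theorems. Section V constructs the hard examples and Section VI concludes. The proofs are in the appendix.

*Notations.* Let $\mathrm{tw}(0)=1$, $\mathrm{tw}(k+1)=2^{\mathrm{tw}(k)}$ and $\log^*n=\min\{k:\mathrm{tw}(k)\ge n\}$. We write $\sigma(y)=1/(1+e^{-y})$, $y_+=\max\{y,0\}$, and $\circ$ for the entrywise product. Pairs are indexed by $e=(i,j)\in[n]^2$. The letter $C$ denotes absolute constants that may change from line to line.

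## II. Problem Formulation and Background

In round $t$, the player sees a *cohort* of covariates $x_1,\dots,x_n,z_1,\dots,z_n\in\mathbb R^d$ and chooses an assignment $\pi_t$, viewed as a permutation matrix. Each matched pair $e=(i,j)$ independently returns $U_e\in\{0,1\}$ with mean
$$u_e=u(x_i,z_j)=\sigma\big((x_i\circ z_j)^\top\theta^*\big).$$
There are no historical data. For a doubly stochastic matrix $m$ and an $n\times n$ array $h$, put
$$m[h]=\frac1n\sum_e m_eh_e,\qquad \Delta_h(m)=\max_\pi\pi[h]-m[h]\ge0.$$
The regret of Shi and Mei is $R_T=\sum_{t=1}^T\Delta_u(\pi_t)$, with each term evaluated on its own cohort.

### A. A linear representation

We remove the link function by a power series, as in Shalev-Shwartz et al. (2011). On $[-1,1]$ we have $\sigma(y)=\frac12+\frac12\tanh(y/2)=\sum_j\gamma_jy^j$, where $\sum_j|\gamma_j|=\frac12+\frac12\tan\frac12<1$. Define the Hilbert space vectors
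$$\psi(x,z)=\big(|\gamma_j|^{1/2}(x\circ z)^{\otimes j}\big)_{j\ge0},\qquad w=\big(\operatorname{sgn}(\gamma_j)|\gamma_j|^{1/2}(\theta^*)^{\otimes j}\big)_{j\ge0}.$$
If $\|x\circ z\|_2\le1$ and $\|\theta^*\|_2\le1$, then
$$u(x,z)=w^\top\psi(x,z),\qquad\|w\|\le1,\qquad\|\psi(x,z)\|\le1.\tag{1}$$
The algorithm uses only this representation.

## III. The Proposed Method

The algorithm runs in phases. A phase starts from an accuracy $\beta\le1$ and a *score* $g$, which is a rule, built from earlier data, that maps each cohort to an array in $[0,1]^{n\times n}$. It returns a score $g'$ of accuracy $\beta/2$. Put $\epsilon=c_0\beta$, where $c_0<1$ is a small absolute constant.

Noise of size $\epsilon$ on each pair can grow to $\epsilon\sqrt{\log n}$ on the assignment that looks best. We avoid this loss by comparing estimates with different noise levels and measuring again only where they disagree.

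Let $K\ge0$ be the least integer with $4^K\ge\log n$. To each *level* $k\in\{0,\dots,K\}$ attach
$$a=2^{-k},\qquad\tau=\epsilon a,\qquad\mu=\epsilon^{-2}a^{-4}.$$
A level is *coarse* if $a^3\ge\epsilon$, and *fine* otherwise. In a given phase, the market is *small* if $n\le\epsilon^{-2}$, and *large* otherwise. Since $4^K\le4\log n$, every level satisfies $n\ge\exp(1/(4a^2))$. We take $c_0$ small enough that this implies
$$n\ge a^{-24}\quad\text{at every fine level}.\tag{2}$$
In particular, fine levels occur only in large markets.

### A. One experiment

The experiment $\mathrm{Ex}(A,\rho,k)$ takes a level $k$, a nominal density $\rho\in\{1,a^{42}\}$, and a rule $A$ that selects the *active* pairs of each cohort. In a large market we require $A=\{(i,j):(x_i,z_j)\in F\}$ for a set $F$ fixed beforehand.

To *force* $p$ disjoint pairs is to play the $g$-best assignment containing them. Each pair can be inserted by one transposition, so this assignment has $\Delta_g\le2p/n$. The experiment collects $N$ batches of pairs as follows.

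**Coarse level.** Let $L=\lceil\epsilon^{-4}a^4\rceil$ and $D=\lceil\epsilon^{-2}a^6\rceil$. Let $r=0$ in a small market and $r=\lceil\sqrt n\rceil$ in a large one. Each of $N=L(1+r)$ batches is independently declared *targeted* with probability $1/(1+r)$, and *plain* otherwise.

A plain batch is a single pair. In a large market, we obtain enough such pairs by forcing $(1,1),\dots,(r,r)$ in $2L$ separate rounds.

A targeted batch takes one round. Following the log-barrier design of Foster et al. (2020) and Qin and Zhang (2026), compute
$$q\in\operatorname*{argmax}_{q\text{ doubly stochastic}}\ \sum_{e\in A}\log q_e-\frac{\rho n^2}{\beta}\Delta_g(q).\tag{3}$$
Each agent $i$ sends $D$ independent proposals, each going to task $j$ with probability $q_{ij}$. A task that receives more than $D$ proposals keeps a uniformly random $D$ of them. By König's edge-coloring theorem, the resulting bipartite multigraph, whose degrees are at most $D$, splits into $D$ matchings. The batch is a uniformly chosen one, $\mathcal M$. We play any assignment containing $\mathcal M$.

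**Fine level.** Let $B=\rho^{-1/2}$ and $N=\lfloor\epsilon n/B\rfloor$. By (2), $\epsilon n/B\ge1$. In a single round, form $N$ disjoint blocks of $B$ agents and $B$ tasks according to their indices. In each block, force a uniformly random active pair if one exists. Each block gives a batch of at most one pair.

**Estimation.** Given the batches $\mathcal B_1,\dots,\mathcal B_N$, run the standard proximal least-squares recursion from $\widehat w_0=0$:
$$\widehat w_l=(\mu I+S_l)^{-1}\Big(\mu\widehat w_{l-1}+\sum_{e\in\mathcal B_l}U_e\psi_e\Big),\qquad S_l=\sum_{e\in\mathcal B_l}\psi_e\psi_e^\top.$$
Return $\widehat u=\widehat w_{l^*}^\top\psi$, where $l^*$ is uniform on $\{0,\dots,N-1\}$. In any cohort, an active pair receives the interval $[\widehat u_e-2\lambda_e,\widehat u_e+2\lambda_e]$. In a large market $\lambda_e=\tau$. In a small market $\lambda_e=\tau(1+1/(\rho nq_e))$, with $q$ computed from (3) on that cohort.

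### B. Combining the experiments

A phase first runs the *ladder*, which consists of $\mathrm{Ex}([n]^2,1,k)$ for $k=0,\dots,K$. Its fine levels collect data in the same way, so they share one round.

The phase then runs $J$ *stages* at the levels
$$k_1=0,\qquad k_{j+1}=\min\{2^{k_j},K\},$$
where $J\le\log^*n+2$ is the first index with $k_J=K$. The stages intersect intervals, as in Goldenshluger and Nemirovski (1997). The active set shrinks at a tower rate, as in Agarwal et al. (2017).

**Algorithm 1** (stopped after $T$ rounds)

1. Set $g\equiv1/2$ and $\beta=1$.
2. While $\beta>T^{-1/4}$, run a phase:
   - Run the ladder and set $A_1=[n]^2$.
   - For $j=1,\dots,J-1$, run $\mathrm{Ex}(A_j,2^{-42k_j},k_j)$. A pair $e\in A_j$ is *settled* if its new interval and its ladder intervals of levels $k_j,\dots,K$ have a common point. In that case, let $g'_e$ be the midpoint of their intersection. The unsettled pairs form $A_{j+1}$.
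   - Run $\mathrm{Ex}(A_J,2^{-42K},K)$ and set $g'=\widehat u$ on $A_J$.
   - Clip $g'$ to $[0,1]$, and replace $(g,\beta)$ by $(g',\beta/2)$.
3. In all remaining rounds, play a $g$-best assignment.

Here $A_j$ and $g'$ are rules that can be evaluated on any later cohort. In a large market, the intervals of a pair depend only on its own covariates, so $A_j$ has the required form.

## IV. Theoretical Results

We use two assumptions of Shi and Mei.

**Assumption 1.** We have $\|\theta^*\|_2\le1$, and $\|x\circ z\|_2\le1$ for all possible covariates $x$ and $z$.

**Assumption 2.** All covariates are independent. Agents have law $\mathcal P_X$ and tasks have law $\mathcal P_Z$.

They also assume a lower bound on the smallest eigenvalue of $\Sigma=\mathbb E[(x\circ z)(x\circ z)^\top]$. Our upper bound does not need it. Our lower bounds satisfy it with $1/d$, the largest value that Assumption 1 permits.

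**Theorem 1.** *Let $n\ge2$ and $T\ge1$. In each case below, there are covariate laws with $\Sigma=I_d/d$ such that every algorithm, even one that knows these laws, has the stated regret for some $\theta^*$, with Assumptions 1 and 2 satisfied.*

*(a) In some dimension $d\le64n\sqrt T$, we have $\mathbb ER_T\ge T^{3/4}/725$.*

*(b) In some dimension $d\le32n$, we have $\mathbb ER_T\ge\min\{T,\log^*n-3\}/512$.*

**Theorem 2.** *Under Assumptions 1 and 2, for all $d\ge1$, $n\ge2$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathbb ER_T\le C\big(T^{3/4}+\min\{T,\log^*n\}\big).$$
*Under Assumption 2, the same bound holds for conditionally independent outcomes in $[0,1]$ whose mean has the form (1), for any known feature map $\psi$.*

Let $R^*(n,T)$ be the supremum over $d$ of the minimax expected regret under Assumptions 1 and 2. Taking the larger bound in Theorem 1 gives the following.

**Corollary 1.** *Uniformly over $n\ge2$ and $T\ge1$,*
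$$R^*(n,T)=\Theta\big(T^{3/4}+\min\{T,\log^*n\}\big).$$

**Remark 1.** Part (b) gives $\sup_nR^*(n,T)\ge T/512$ for every $T$. A sublinear guarantee must therefore depend on $d$ or on $n$, although an additive $\log^*n$ is enough.

**Remark 2.** Shi and Mei list nonparametric utilities as an open direction. Theorem 2 covers the unit ball of every reproducing kernel Hilbert space whose kernel is bounded by one, with no condition on eigenvalue decay.

## V. Hard Examples

### A. Settings

Let $H$ be the power of two with $16n\le H<32n$, and let $\Gamma=\mathbb F_2^{\log_2H}$. The rows $\chi(\alpha)=((-1)^{\alpha\cdot\omega})_{\omega\in\Gamma}$ of the Hadamard matrix are orthogonal and satisfy $\chi(\alpha)\circ\chi(\alpha')=\chi(\alpha+\alpha')$.

Fix $M\ge1$ and put $d=MH$. An agent draws a *class* $c\in[M]$ and a label $\alpha\in\Gamma$. A task draws a label $\alpha'\in\Gamma$. All draws are independent and uniform. The covariates are
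$$x=H^{-1/4}\,\mathbf e_c\otimes\chi(\alpha),\qquad z=H^{-1/4}\,\mathbf 1_M\otimes\chi(\alpha').$$
Call $(c,\alpha+\alpha')$ the *color* of the pair. A pair of color $(c,\omega)$ has feature $x\circ z=\phi_{c,\omega}:=H^{-1/2}\mathbf e_c\otimes\chi(\omega)$. These vectors form an orthonormal basis and the color is uniform, so $\Sigma=I_d/d$.

Draw $\omega^*_1,\dots,\omega^*_M$ independently and uniformly from $\Gamma$, and let $\theta^*=M^{-1/2}\sum_c\phi_{c,\omega_c^*}$, a unit vector. A pair is *good* if its color is $(c,\omega_c^*)$ for some $c$. Good pairs have utility $\sigma(M^{-1/2})\ge\frac12+\frac1{5\sqrt M}$. All other pairs have utility $\frac12$.

### B. Performance of the oracle

A pair is good with probability $1/H$. Given that it is good, each other pair sharing its agent or task is good with probability $1/H$. Good pairs that meet no other good pair form a matching. The oracle therefore matches, in expectation, at least
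$$\frac{n^2}H\Big(1-\frac{2n}H\Big)\ge\frac78\cdot\frac{n^2}H$$
good pairs. Let $G_t$ be the number of good pairs that an algorithm matches in round $t$. With expectations also taken over $\theta^*$, we obtain
$$\mathbb EG_t\le\frac9{16}\cdot\frac{n^2}H\quad\Longrightarrow\quad\mathbb E\Delta_u(\pi_t)\ge\frac1{5\sqrt M}\cdot\frac5{16}\cdot\frac nH\ge\frac1{512\sqrt M}.\tag{4}$$

## VI. Conclusions

We have determined, up to absolute constants, the best dimension-free bound on expected regret for i.i.d. cohorts of equal size under unit norm bounds. The constant in Theorem 2 is very large, so Algorithm 1 shows what is attainable and is not meant for practice. The result concerns the worst dimension and leaves room for smaller regret at a given $d$. Unequal cohorts and adversarial covariates are not covered.

## Appendix: Proofs of Theorems

Sections A and B prove Theorems 1 and 2. Section C proves the lemma used in Section B.

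### A. Proof of Theorem 1

It suffices to bound the regret averaged over the random $\theta^*$ of Section V. We include the algorithm's internal randomness in the history.

**Part (a).** Take $M=\lceil\sqrt T\rceil\le2\sqrt T$. Fix a class $c$ and condition on $\omega^*_{c'}$ for all $c'\ne c$. Let $P_\omega$ be the law of the history when $\omega_c^*=\omega$. Let $P_\emptyset$ be its law when the $c$-th term of $\theta^*$ is deleted.

Let $N_t(\omega)$ count the matched pairs of color $(c,\omega)$ in round $t$. Every agent is matched, so $\sum_\omega\mathbb E_\emptyset N_t(\omega)=n/M$. The divergence between Bernoulli laws satisfies $\mathrm{kl}(\frac12,\sigma(y))=\log\cosh(y/2)\le y^2/8$. The chain rule gives
$$\frac1H\sum_\omega\mathrm{KL}(P_\emptyset\|P_\omega)\le\frac{nT}{MH}\cdot\frac1{8M}\le\frac1{128}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/16$.

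The conditional mean of $N_t(\omega)$ given the earlier rounds is the same function of the history under all these laws. It lies in $[0,n^2/(MH)]$, since the upper end is the expected number of pairs of that color in a cohort. Hence
$$\frac1H\sum_\omega\mathbb E_\omega N_t(\omega)\le\frac n{MH}+\frac{n^2}{16MH}.$$
Summing over $c$ and using $n\le n^2/2$ verifies the premise of (4) in every round. Thus $\mathbb ER_T\ge T/(512\sqrt M)\ge T^{3/4}/725$.

**Part (b).** Take $M=1$ and keep the same notation. Define $\ell_0=0$ and $\ell_t=\ell_{t-1}+2^{\ell_{t-1}+t}$. Let $\mathcal E_t$ be the event that $G_{t'}\le\ell_{t'}-\ell_{t'-1}$ for all $t'\le t$.

Each observed pair of color $(1,\omega)$ multiplies the likelihood ratio $dP_\omega/dP_\emptyset$ by at most $2$, and nothing else changes it. On $\mathcal E_{t-1}$, the ratio for $\omega=\omega_1^*$ is therefore at most $2^{\ell_{t-1}}$ when $\pi_t$ is chosen. It follows that
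$$\mathbb E[G_t1_{\mathcal E_{t-1}}]\le\frac{2^{\ell_{t-1}}}H\sum_\omega\mathbb E_\emptyset N_t(\omega)=\frac{2^{\ell_{t-1}}n}H.$$
Markov's inequality gives $P(\mathcal E_{t-1}\setminus\mathcal E_t)\le2^{-t}/16$, so $P(\mathcal E_{t-1}^c)\le1/16$. Given $\theta^*$ and the past, a new cohort contains $n^2/H$ good pairs on average. Therefore
$$\mathbb EG_t\le\frac{2^{\ell_{t-1}}n}H+\frac{n^2}{16H},$$
and (4) applies whenever $2^{\ell_{t-1}+1}\le n$.

The sequence $y_t=\ell_t+t+2$ satisfies $y_0=2$ and $y_t=y_{t-1}+1+2^{y_{t-1}-1}$. Induction gives $y_t\le\mathrm{tw}(t+2)$. For $t\le\log^*n-3$ we thus have $2^{\ell_{t-1}+1}\le\mathrm{tw}(t+2)<n$, and each such round contributes at least $1/512$. □

### B. Proof of Theorem 2

Fix a phase with input $(g,\beta)$. We evaluate all rules on a *test cohort*, drawn independently of the run. For a random array $h$, define
$$\|h\|_*=\sup_m\frac{\mathbb E\,m[|h|]}{1+\mathbb E\Delta_g(m)/\beta}.$$
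The supremum is over all random doubly stochastic matrices, which may depend on everything, including $h$.

This seminorm is monotone in $|h|$. A random scalar $\delta$, viewed as a constant array, has $\|\delta\|_*\le\mathbb E|\delta|$. For any random set $A$ and array $s>0$ on $A$, the Cauchy–Schwarz inequality and $m_e\le1$ give
$$\|h1_A\|_*^2\le\|s1_A\|_*\cdot\frac1n\mathbb E\sum_{e\in A}\frac{h_e^2}{s_e}.\tag{5}$$

For an experiment, let $\mathcal G$ be generated by the test cohort, everything preceding the experiment, and its own cohorts and random choices. In this definition, the whole ladder counts as one experiment. No assignment in an experiment depends on that experiment's outcomes. Given $\mathcal G$, those outcomes are therefore independent with means $u_e$.

**Lemma 1.** *The output of $\mathrm{Ex}(A,\rho,k)$ has the form $\widehat u=u+b+\xi$. There are an array $s>0$ on $A$ and a scalar $\delta\ge0$ such that $b,s,\delta$ are $\mathcal G$-measurable and:*

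*(i) $P(|\xi_e|>y\mid\mathcal G)\le2e^{-2\mu y^2}$ for all $y\ge0$.*

*(ii) $\mathbb E\delta\le5\tau$ and $\frac1n\mathbb E\sum_{e\in A}(|b_e|-\delta)_+^2/s_e\le6\sqrt\rho\,a^{-21}\tau^2$.*

*(iii) $\mathbb E|\{e\in A:|b_e|>\lambda_e\}|\le16n^{3/2}a^{-42}$.*

*If in addition $\mathbb E|A|\le C_1\rho n^2$ with $C_1\ge1$, then:*

*(iv) $\|s1_A\|_*\le4C_1$ and $\|\lambda1_A\|_*\le5C_1\tau$.*

*(v) Each round of the experiment has $\mathbb E\Delta_g(\pi)\le4C_1\beta a^{-3}$ at a coarse level, and $\mathbb E\Delta_g(\pi)\le2\beta$ at a fine level.*

The constants in Steps 1 and 2 do not depend on $c_0$.

**Step 1: the active sets are sparse.** If $e\in A_{j+1}$, then one of the intervals compared at stage $j$ misses $u_e$. The corresponding estimate has $|b_e|>\lambda_e$ or $|\xi_e|>\tau$. Since $\mu\tau^2=4^k$, parts (i) and (iii) give
$$\mathbb E|A_{j+1}|\le2\sum_{k=k_j}^K\big(2n^2e^{-2\cdot4^k}+16n^{3/2}2^{42k}\big)\le Cn^2\big(e^{-2\cdot4^{k_j}}+n^{-1/2}2^{42K}\big).$$
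We have $4^{k_j}\ge k_{j+1}^2$ and $2^{84K}\le(4\log n)^{42}\le C\sqrt n$. Both terms in the last parentheses are thus at most $C2^{-42k_{j+1}}$. Every experiment therefore satisfies $\mathbb E|A|\le C_1\rho n^2$ for one absolute constant $C_1$, and (iv) and (v) apply.

**Step 2: the new score has small error.** For any estimate of level $k$, put $\xi^+=(|\xi|-\tau)_+$. Integrating (i) gives
$$\mathbb E[(\xi_e^+)^2\mid\mathcal G]\le\mu^{-1}e^{-2\mu\tau^2}\le\tau^2e^{-2\cdot4^k}.\tag{6}$$
For the ladder estimate of level $k$, define $W_k=\{e:|b_e|>\delta+\tau\}$, and let $s^{(k)}$ be its array $s$. By (ii),
$$\frac1n\mathbb E\sum_{e\in W_k}\frac1{s^{(k)}_e}\le6\cdot2^{21k}.$$
All $W_k$ and $s^{(k)}$ are $\mathcal G$-measurable for every experiment of the phase. By (5) and (6), any ladder or stage estimate of level $k$ thus satisfies
$$\|\xi^+1_{W_{k'}}\|_*^2\le C2^{21k}e^{-2\cdot4^k}\tau^2\le C\tau^2\quad\text{for }k'\le\min\{k+1,K\}.\tag{7}$$
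At level $K$, using (5) with $s\equiv1$ gives
$$\|\xi^+\|_*^2\le ne^{-2\cdot4^K}\tau^2\le\tau^2.\tag{8}$$

Set $W_{K+1}=[n]^2$. We attach to each estimate an array $Z$, formed from its own $\lambda,\delta,\tau,b,\xi$:

- For ladder level $k$, let $Z=2\lambda+\delta+2\tau+\xi^+1_{W_{k+1}}$.
- For stage $j$, let $Z=\big(2\lambda+\delta+\tau+(|b|-\delta)_++\xi^+1_W\big)1_{A_j}$. Here $W=W_{k_j}$ if $j<J$, and $W=[n]^2$ if $j=J$.

A stage has $\sqrt\rho=a^{21}$, so (ii), (iv) and (5) give $\|(|b|-\delta)_+1_{A_j}\|_*\le C\tau$. Together with (ii), (iv), (7) and (8), this shows that $\|Z\|_*\le C\tau$ for every estimate.

We claim that $|g'_e-u_e|$ is at most one of the values $Z_e$. This is immediate for $e\in A_J$. Suppose that $e$ is settled at stage $j<J$. Then $|g'_e-u_e|\le2\lambda_e+|b_e|+|\xi_e|$ for every estimate compared at that stage. If $e\in W_{k_j}$, use the stage estimate. Otherwise, let $k\in\{k_j,\dots,K\}$ be the largest level with $e\notin W_k$. Then $e\in W_{k+1}$, and the ladder estimate of level $k$ proves the claim.

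Each level is used by at most two estimates, and $\sum_k\epsilon2^{-k}\le2\epsilon$. Hence
$$\|g'-u\|_*\le C_0\epsilon\tag{9}$$
for an absolute constant $C_0$. We now fix $c_0$ so that (2) holds and $c_0\le1/(8C_0)$.

**Step 3: the accuracy doubles.** This induction follows the pattern of Simchi-Levi and Xu (2022). Let
$$Y_g=\max_m\big\{m[|g-u|]-\tfrac14\Delta_u(m)\big\}\ge0,$$
where $m$ ranges over doubly stochastic matrices. Applying this definition to $m$ and to a $u$-best assignment gives $\Delta_u(m)\le\Delta_g(m)+2Y_g+\frac14\Delta_u(m)$. Applying it to $m$ and to a $g$-best assignment gives $\Delta_g(m)\le\frac54\Delta_u(m)+2Y_g$. In particular,
$$\Delta_u(m)\le2\Delta_g(m)+3Y_g,\qquad\Delta_g(m)\le2\Delta_u(m)+3Y_g.\tag{10}$$
We claim that $\mathbb EY_g\le\beta$ throughout the algorithm. This holds initially. If it holds at the start of a phase, let $m$ attain $Y_{g'}$. By (9) and (10),
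$$\mathbb EY_{g'}\le\frac\beta8\Big(1+\frac{2\mathbb E\Delta_u(m)+3\beta}\beta\Big)-\frac14\mathbb E\Delta_u(m)=\frac\beta2.$$

**Step 4: the regret.** Each real cohort is independent of the past. By (10), a round therefore has expected regret at most $2\mathbb E\Delta_g(\pi)+3\beta$.

A coarse experiment uses at most $3L\le6\epsilon^{-4}a^4$ rounds in expectation. Its batch types are independent of the past and of the cohorts. By (v), its expected regret is at most $C\beta\epsilon^{-4}a$. The fine experiments of a phase use at most $J+1$ rounds, each of expected regret at most $7\beta$. Summing over levels, a phase costs at most
$$C\big(\beta^{-3}+\beta\log^*n\big).$$
Regret is nonnegative, so we may charge every phase in full even if the horizon interrupts it. The sum over $\beta=1,\frac12,\dots$ with $\beta>T^{-1/4}$ is at most $C(T^{3/4}+\log^*n)$. The remaining rounds cost at most $3T\cdot T^{-1/4}$. Combining this with $R_T\le T$ proves the theorem. □

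### C. Proof of Lemma 1

**The estimator.** Write $\widehat w_l-w=v_l+\zeta_l$, where $v_0=-w$, $\zeta_0=0$, and
$$v_l=\mu(\mu I+S_l)^{-1}v_{l-1},\qquad\zeta_l=(\mu I+S_l)^{-1}\Big(\mu\zeta_{l-1}+\sum_{e\in\mathcal B_l}(U_e-u_e)\psi_e\Big).$$
Set $b=v_{l^*}^\top\psi$ and $\xi=\zeta_{l^*}^\top\psi$.

We have $\zeta_l=\sum_e(U_e-u_e)f_{l,e}$ for $\mathcal G$-measurable vectors $f_{l,e}$, where the sum is over the pairs of the first $l$ batches. The operator $V_l=\sum_ef_{l,e}f_{l,e}^\top$ satisfies, by induction,
$$V_l=(\mu I+S_l)^{-1}(\mu^2V_{l-1}+S_l)(\mu I+S_l)^{-1}\preceq(\mu I+S_l)^{-1}\preceq\mu^{-1}I.$$
Hoeffding's inequality now gives (i).

For a batch $\mathcal B$, define
$$Q(b,\mathcal B)=\max_{c\in\mathbb R^{\mathcal B}}\Big\{2\sum_ec_eb_e-\mu\sum_ec_e^2-\Big(\sum_e|c_e|\Big)^2\Big\}\ge0.$$
Split $v_{l-1}=v_l+(v_{l-1}-v_l)$ and apply $2yy'\le y^2+y'^2$ to each part. This gives
$$Q(v_{l-1}^\top\psi,\mathcal B_l)\le\mu^{-1}v_l^\top S_lv_l+\|v_{l-1}-v_l\|^2\le\|v_{l-1}\|^2-\|v_l\|^2,$$
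where the last step uses $v_{l-1}-v_l=S_lv_l/\mu$. Given the past, the batches are i.i.d. Telescoping therefore shows that a fresh batch $\mathcal B$ satisfies
$$\mathbb EQ(b,\mathcal B)\le1/N.\tag{11}$$
Also, taking $c=b/(2\mu)$ gives
$$Q(b,\mathcal B)\ge\frac1{2\mu}\sum_{e\in\mathcal B}b_e^2\quad\text{if }|\mathcal B|\le\mu.\tag{12}$$

**The rounding.** Fix $q$, and let $p_e=P(e\in\mathcal M)$. Suppose that a given proposal goes to task $j$. The number $X$ of other proposals to $j$ has mean and variance at most $D$. By Jensen's inequality, the proposal is kept with probability
$$\mathbb E\frac D{\max\{D,X+1\}}\ge\frac D{D+1+\sqrt D}\ge\frac1{1+2/\sqrt D}.$$
Each kept proposal lies in $\mathcal M$ with probability $1/D$, and parallel proposals lie in different matchings. Hence
$$\max\{\tfrac13,\,1-2/\sqrt D\}\,q_e\le p_e\le q_e,\qquad P(e,e'\in\mathcal M)\le Dq_eq_{e'}\quad(e\ne e').\tag{13}$$
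For the second inequality, the probability is zero if the two pairs share an agent. Otherwise it is at most $1/D$ times the expected product of their proposal counts, which are independent.

**Coarse levels.** Put $s_e=1/(\rho nq_e)$. First-order optimality in (3) gives, for every doubly stochastic $m$,
$$m[s1_A]\le\frac{|A|}{\rho n^2}+\frac{\Delta_g(m)-\Delta_g(q)}\beta.$$
This implies (iv). Taking a $g$-best $m$ gives $\Delta_g(q)\le\beta|A|/(\rho n^2)$. By (13) and $0\le g\le1$, rounding adds at most $2/\sqrt D\le2\epsilon a^{-3}$ in expectation. A round that collects plain batches has $\Delta_g\le2r/n\le4\epsilon$. This proves (v).

By (11), a fresh targeted batch has $\mathbb EQ\le1/L$. In a large market, a fresh plain batch has $\mathbb EQ\le1/(Lr)$. We also have
$$\mu/L\le a^{-10}\tau^2,\qquad D/L\le2\tau^2.$$

In a small market, take $\delta=0$. Since $|\mathcal M|\le n\le\mu$, (12) and (13) give $\mathbb E\sum_eq_eb_e^2\le6\mu/L$. This proves (ii), because $1/(ns_e)=\rho q_e$. If $|b_e|>\lambda_e=\tau(1+s_e)$, then $b_e^2/s_e>\tau^2$. The expected number of such active pairs is thus at most $6na^{-10}$, which proves (iii).

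In a large market, let $\delta\ge0$ be the unique solution of
$$\mu\delta=D\sum_eq_e(|b_e|-\delta)_+.$$
Put $h=(|b|-\delta)_+$, and take $c_e=\operatorname{sgn}(b_e)h_e/(2\mu)$ in the definition of $Q$. Averaging over the rounding on the test cohort, and using (13) and $\mu\ge1$, we get
$$\begin{aligned}\mathbb E[Q(b,\mathcal M)\mid\mathcal G]&\ge\frac1\mu\sum_ep_eh_e(h_e+\delta)-\frac{\mu+1}{4\mu^2}\sum_ep_eh_e^2-\frac D{4\mu^2}\Big(\sum_eq_eh_e\Big)^2\\&\ge\frac1{6\mu}\sum_eq_eh_e^2+\frac{\delta^2}{12D}.\end{aligned}$$
Thus $\mathbb E\sum_eq_eh_e^2\le6\mu/L$ and $\mathbb E\delta^2\le12D/L\le24\tau^2$, which proves (ii).

Write $\nu=\mathcal P_X\times\mathcal P_Z$. Applying (12) to a plain batch gives $\mathbb E\int b^2\,d\nu\le2\mu/(Lr)$. The expected number of pairs with $|b_e|>\tau$ is therefore at most $2n^{3/2}a^{-10}$, which proves (iii).

**Fine levels.** Take $\delta=0$. At most $N\le\epsilon n$ pairs are forced, which gives (v). Let $F_x$ and $F^z$ denote the sections of $F$, and define
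$$s(x,z)=1+B\,\mathcal P_Z(F_x)+B\,\mathcal P_X(F^z)+B^2\nu(F)\le4B^2.$$
This is a function of $x$ plus a function of $z$, so $m[s]$ is the same for all doubly stochastic $m$. Its mean is at most $1+3B^2\mathbb E\nu(F)$. Since $\mathbb E\nu(F)=\mathbb E|A|/n^2$ and $B^2=1/\rho$, part (iv) follows.

Suppose that a specified pair of a block has covariates $(x,z)\in F$. The conditional mean number of active pairs in that block is at most $s(x,z)$. By Jensen's inequality, the specified pair is chosen with probability at least $1/s(x,z)$. Summing over the $B^2$ pairs of a block, (11) and (12) give $B^2\,\mathbb E\int_F(b^2/s)\,d\nu\le2\mu/N$.

Using $N\ge\epsilon n/(2B)$ and $\epsilon>a^3$, we conclude that
$$\frac1n\mathbb E\sum_{e\in A}\frac{b_e^2}{s_e}\le\frac{2\mu n}{NB^2}\le\frac{4\mu}{\epsilon B}=4\sqrt\rho\,\epsilon^{-5}a^{-6}\tau^2\le4\sqrt\rho\,a^{-21}\tau^2.$$
This is (ii). Finally, $s\le4B^2$ and $B\le a^{-21}$, so the expected number of active pairs with $|b_e|>\tau$ is at most $16nBa^{-21}\le16na^{-42}$. This is (iii). □
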